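\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Regret Bound\\ for Learning Multiobjective Programs Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $\mathcal{O}(\sqrt{T})$ regret bound of Dong, Wang and Zeng for learning a multiobjective program from a stream of noisy decisions. We give a proof of about one page that starts from the definition of efficiency and invokes no outside theorem. It uses no weighted sums, separation argument, perturbation theory or subgradients. The theorem as originally printed is false, so we prove it in corrected form. Three hypotheses must be put in the form that the original argument relies on. The original constant $4\sqrt2$ then holds at the original learning rate if the diameter of the parameter set is at most $\sqrt3$ times its norm bound, and at twice that rate with no such condition. At the original rate, the best constant for general parameter sets is $5\sqrt2$. Explicit examples show that none of the corrections can be dropped.
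\end{abstract}

\section{Introduction}
In this paper, we give an elementary analysis of an online method for the inverse multiobjective optimization problem (IMOP). A learner sees noisy versions $\y_1,\y_2,\ldots$ of efficient solutions of
\begin{align*}
\begin{array}{ll}
\min\limits_{\x} & \{f_1(\x,\theta),\ldots,f_p(\x,\theta)\}\\
\;s.t. & \x\in X,
\end{array}
\end{align*}
and revises her estimate of the unknown parameter $\theta$ after each one. Her loss is the squared distance from the observation to the efficient set of her current estimate.

\citet{dwz} proposed an implicit update for this task. Their main theorem states that
\begin{equation}\label{eq:claim}
\eta_t=\frac{D\lambda}{2\sqrt2(B+R)\kappa}\frac1{\sqrt t}
\qquad\text{gives regret}\qquad
R_T\le\frac{4\sqrt2(B+R)D\kappa}{\lambda}\sqrt T .
\end{equation}
Here $\eta_t$ is the learning rate, and $D$, $B$, $R$ bound the norms of parameters, feasible decisions and observations. The constant $\lambda$ is the modulus of strong convexity of the objectives, and $\kappa$ measures their sensitivity to $\theta$. The main task in a proof is to control how the efficient set, which has no closed form, moves with $\theta$.

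\subsection{Related work}
The closest work is \citet{dwz}, which adapts the single objective analysis of \citet{dcz}. We know of no other treatment of \eqref{eq:claim}. It imports three results. Efficient points are represented as minimizers of weighted sums \citep{miettinen}, which rests on a separation theorem. These minimizers are compared through Proposition 6.1 of \citet{bs}. After a convexity check in two cases, the regret is bounded through Theorem 3.2 of \citet{kb}. The last import can now be replaced by the shorter analysis of \citet[Section 5]{co}, which uses subgradient optimality conditions. That combination is the simplest route we could assemble from the literature, and it still needs the first two imports.

Our tools are also known. The maximum of objective differences that we use is an achievement function in the sense of \citet{wierzbicki}. Its relation to efficiency underlies the merit function of \citet[Theorem 3.1]{tfy}. Adding two strong convexity inequalities is a standard way to prove stability of a minimizer, as in \citet{be}. For Lipschitz behavior of efficient sets under linear perturbations of strongly convex objectives, see \citet{bmmp}. Our convexity step condenses the calculation of \citet{dwz}. Our online step is the usual one, written in function values only: it combines the three-point inequality \citep{ct} with the summation of \citet{zinkevich}.

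Our lower bound joins two familiar bad trajectories of online gradient descent, an oscillation and a slow crossing of an interval \citep{sm}. \citet{mh} determine the exact worst case of that method for constant steps.

\subsection{Our contributions}
We match an efficient point for one parameter directly with an efficient point for another, by minimizing the largest increase of any objective. No weight vector has to be found. The only property of minimizers that is then needed is that a strongly convex function grows quadratically away from its minimum. Applied to decisions, it replaces the first two imports above. Applied to parameters, it replaces the third. One further inequality gives both the Lipschitz continuity and the convexity of the loss. The whole proof is in Appendix~\ref{app:main}.

The argument needs no differentiability, and it halves the Lipschitz constant of \citet{dwz}. This factor matters. With their Lipschitz constant, the standard analysis at the rate in \eqref{eq:claim} gives more than $4\sqrt2$ whenever there are at least two parameters.

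We do not prove the printed statement verbatim, because it is false. Section~\ref{sec:analysis} marks every change, and Section~\ref{sec:examples} gives a counterexample for each one.

\section{Problem setting}
\subsection{Decision making problem with multiple objectives}
Let $X\subseteq\bR^n$ be the feasible set and $\Theta\subseteq\bR^{n_\theta}$ the parameter set. The objectives are $f_i:\bR^n\times\Theta\to\bR$ for $i\in[p]=\{1,\ldots,p\}$. All norms are Euclidean.

\begin{definition}[Efficiency]
Under $\theta$, a point $\z$ \emph{dominates} $\x$ if $f_i(\z,\theta)\le f_i(\x,\theta)$ for every $i$, with strict inequality for some $i$. The \emph{efficient set} $X_E(\theta)$ consists of the points of $X$ that no point of $X$ dominates.
\end{definition}

\begin{assumption}\label{as:theta}
$\Theta$ is nonempty, convex and compact, and $D>0$ is an upper bound for $\norm{\theta}$ on $\Theta$.
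\end{assumption}

We write $\Delta$ for the diameter of $\Theta$, so $\Delta\le2D$.

\subsection{Inverse multiobjective optimization}
Observations lie in a set $\cY\subseteq\bR^n$ and need not be feasible. The loss of $\theta$ on $\y\in\cY$ is
\[
l(\y,\theta)=\min_{\x\in X_E(\theta)}\norm{\y-\x}^2 .
\]
For fixed $\y$, let $\x(\theta)$ be a point attaining the minimum. One exists under the assumptions below (Appendix~\ref{app:prelim}).

\section{Online learning for IMOP}
In round $t$ the learner holds $\theta_t$, receives $\y_t\in\cY$ and pays $l(\y_t,\theta_t)$. Her regret is
\[
R_T=\sum_{t=1}^T l(\y_t,\theta_t)-\min_{\theta\in\Theta}\sum_{t=1}^T l(\y_t,\theta).
\]
As in \eqref{eq:claim}, our bounds concern every sequence of observations, and no expectation is taken.

\subsection{Online implicit updates}
The theorem of \citet{dwz} concerns the following rule, which we start from any $\theta_1\in\Theta$:
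\begin{equation}\label{eq:update}
\theta_{t+1}=\argmin_{\theta\in\Theta}F_t(\theta),\qquad
F_t(\theta)=\tfrac12\norm{\theta-\theta_t}^2+\eta_t\,l(\y_t,\theta).
\end{equation}

\subsection{Analysis of convergence}\label{sec:analysis}
We number the assumptions as in \citet{dwz}. A function $\varphi$ is \emph{$\mu$-strongly convex} if $\varphi-\frac\mu2\norm{\cdot}^2$ is convex.

\begin{assumption}\label{as:set}
(a) $X$ is nonempty, convex, compact and independent of $\theta$. Moreover $\norm{\x}\le B$ on $X$, with $B>0$, and $\norm{\y}\le R$ on $\cY$.
(b) For some $\lambda>0$, every $f_i(\cdot,\theta)$ is $\lambda$-strongly convex on $\bR^n$.
\end{assumption}

Part (b) follows from the gradient inequality in the original. The first correction is that $X$ does not depend on $\theta$. This restriction is explicit in \citet{dcz}, and the perturbation step of \citet{dwz} uses it tacitly.

\begin{assumption}\label{as:lip}
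There is $\kappa>0$ such that, for all $i\in[p]$ and $\theta,\theta'\in\Theta$, the function $h_i=f_i(\cdot,\theta)-f_i(\cdot,\theta')$ satisfies
\[
|h_i(\x)-h_i(\x')|\le\kappa\norm{\theta-\theta'}\norm{\x-\x'}
\qquad\text{for all }\x\in X_E(\theta),\ \x'\in X_E(\theta').
\]
\end{assumption}

The second correction concerns where this inequality holds. The original imposes it on $\cY$, for all convex combinations of the $h_i$, but applies it at efficient points. The printed form implies ours as soon as $\cY$ contains the efficient sets.

\begin{lemma}\label{lem:lip}
Under Assumptions \ref{as:set}--\ref{as:lip}, every point of $X_E(\theta)$ is within distance $\frac\kappa\lambda\norm{\theta-\theta'}$ of $X_E(\theta')$. Consequently, for each $\y\in\cY$, the loss $l(\y,\cdot)$ is Lipschitz with constant
\[
G=\frac{2(B+R)\kappa}{\lambda}.
\]
\end{lemma}

The partner of $\x\in X_E(\theta)$ is the minimizer over $\z\in X$ of $\max_i\{f_i(\z,\theta')-f_i(\x,\theta')\}$. With $\theta$ in place of $\theta'$, the same recipe returns $\x$ itself, so the two points are close. See Appendix~\ref{app:lip}.

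\begin{assumption}\label{as:convex}
For all $\y\in\cY$, $\theta,\theta'\in\Theta$ and $\alpha,\beta\ge0$ with $\alpha+\beta=1$, at least one of the following holds:
\begin{description}
\item[(a)] $\alpha X_E(\theta)+\beta X_E(\theta')\subseteq X_E(\alpha\theta+\beta\theta')$;
\item[(b)] $\norm{\alpha\x(\theta)+\beta\x(\theta')-\x(\alpha\theta+\beta\theta')}\le\alpha\beta\norm{\x(\theta)-\x(\theta')}^2/(2(B+R))$.
\end{description}
\end{assumption}

Part (a) is unchanged. The third correction is the square in (b), which is missing in print. Without it, the original calculation bounds the convexity gap of the loss from below only by $\alpha\beta(\delta^2-\delta)$, where $\delta=\norm{\x(\theta)-\x(\theta')}$, and this can be negative.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:theta} and \ref{as:set}--\ref{as:convex} hold. For any $c>0$, the rule \eqref{eq:update} with $\eta_t=c/\sqrt t$ satisfies, for all $T\ge1$,
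\begin{equation}\label{eq:general}
R_T\le\Big(\frac{\Delta^2}{2c}+cG^2\Big)\sqrt T .
\end{equation}
In particular, with $M=(B+R)D\kappa/\lambda$:
\begin{description}
\item[(i)] The learning rate in \eqref{eq:claim} gives $R_T\le\sqrt2\,(1+\Delta^2/D^2)\,M\sqrt T$. Hence $R_T\le4\sqrt2\,M\sqrt T$ if $\Delta\le\sqrt3D$, and $R_T\le5\sqrt2\,M\sqrt T$ always.
\item[(ii)] Twice the learning rate in \eqref{eq:claim} always gives $R_T\le4\sqrt2\,M\sqrt T$.
\end{description}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. The condition $\Delta\le\sqrt3D$ excludes no parameter set. Since $D$ is only an upper bound, \eqref{eq:claim} holds exactly as written once $D$ is enlarged by a factor of at most $2/\sqrt3$. No enlargement is needed if $\Theta$ lies in an orthant, because then $\Delta\le\sqrt2D$.

\section{Examples}\label{sec:examples}
In this section, we show that the departures from the printed theorem are needed. Every example satisfies the assumptions as printed in \citet{dwz}. Each has $\Theta=[-1,1]$ and two equal objectives, starts from $\theta_1=0$, and uses the learning rate in \eqref{eq:claim}.

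\subsection{Sharpness of the constant}
\begin{proposition}\label{prop:sharp}
Let $X=[0,2]$, $\cY=[-R,R]$ and $f_1=f_2=\frac12(x-1-\theta)^2$, so that $B=\Delta=2$ and $\kappa=\lambda=1$. For every $D\in[1,2]$ and $\varepsilon>0$, there are $T$, $R$ and $y_1,\ldots,y_T\in\cY$ such that
\[
R_T\ge\big(\sqrt2\,(1+\Delta^2/D^2)-\varepsilon\big)M\sqrt T .
\]
\end{proposition}

Here $X_E(\theta)=\{1+\theta\}$, so the corrected assumptions hold too. Thus \eqref{eq:claim} can fail for every ratio $\Delta/D\in(\sqrt3,2]$, and neither $\sqrt3$ nor $5\sqrt2$ can be improved in Theorem~\ref{thm:main}(i). The proof is in Appendix~\ref{app:sharp}. The original argument misses this because it telescopes a sum with weights $1/\eta_t$ as if the weights were constant.

\subsection{The corrections to the assumptions}
\begin{example}[Assumptions \ref{as:set} and \ref{as:lip}]
For the first correction, take $X(\theta)=[1+\theta,3]$, $f_1=f_2=\frac12x^2$ and $\cY=[0,3]$. For the second, take $X=[0,2]$, $f_1=f_2=\frac12(x-1-\theta)^2$ and $\cY=\{0\}$. In both cases $X_E(\theta)=\{1+\theta\}$, so Assumption~\ref{as:convex}(a) holds, and $y_1=0$ gives $R_1=1$. The printed Assumption~\ref{as:lip} holds for every $\kappa>0$, so the bound in \eqref{eq:claim} can be made smaller than $1$.
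\end{example}

\begin{example}[Assumption \ref{as:convex}]
Let $s=1/24$, $\mathbf v(\theta)=s(1+\theta,\theta^2)$ and $X=\cY=[0,2s]\times[0,s]$. Take $f_1=f_2=\frac12\norm{\x-\mathbf v(\theta)}^2$. Then $X_E(\theta)=\{\mathbf v(\theta)\}$, and we may use $D=\lambda=1$ and $B=R=\kappa=3s$. Since $2(B+R)=1/2$, the unsquared form of (b) holds:
\[
\norm{\alpha\mathbf v(\theta)+\beta\mathbf v(\theta')-\mathbf v(\alpha\theta+\beta\theta')}
=s\alpha\beta(\theta-\theta')^2\le2\alpha\beta\norm{\mathbf v(\theta)-\mathbf v(\theta')}.
\]
Let $\y_t=(s,s)$ for all $t$, so that $l(\y_t,\theta)=s^2(1-\theta^2+\theta^4)$. Because $\eta_ts^2=1/(36\sqrt{2t})<1/2$, the rule \eqref{eq:update} never leaves $\theta=0$. The least loss is $3s^2/4$, so the regret is linear: $R_T=s^2T/4$.
\end{example}

\section{Conclusion and future work}
The corrected regret bound for online IMOP follows from quadratic growth, used once for decisions and once for parameters, and its constant is sharp at the original learning rate. Our lower bound uses a specially chosen sequence. We leave open whether the constant $4\sqrt2$ holds at that rate in expectation, for independent and identically distributed observations and any ratio $\Delta/D$.

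\appendix
\section{Appendix}
\subsection{Omitted proofs}\label{app:main}

\subsubsection{Three elementary facts}\label{app:prelim}
\textbf{Quadratic growth.} If $\x$ minimizes a $\mu$-strongly convex function $\varphi$ over a convex set, then every $\z$ in that set satisfies
\begin{equation}\label{eq:growth}
\varphi(\z)\ge\varphi(\x)+\tfrac\mu2\norm{\z-\x}^2 .
\end{equation}
Indeed, for $0<\beta<1$,
\[
0\le\frac{\varphi(\x+\beta(\z-\x))-\varphi(\x)}{\beta}\le\varphi(\z)-\varphi(\x)-\tfrac\mu2(1-\beta)\norm{\z-\x}^2,
\]
and we let $\beta\to0$.

\medskip\noindent
\textbf{Efficient points.} For $\x\in X$, put
\[
\varphi_{\x,\theta}(\z)=\max_{i\in[p]}\{f_i(\z,\theta)-f_i(\x,\theta)\}.
\]
This function vanishes at $\x$ and is $\lambda$-strongly convex, so it has a unique minimizer over $X$. The minimizer lies in $X_E(\theta)$, since a point dominating it would be a second minimizer. If $\x\in X_E(\theta)$, the minimizer is $\x$ itself, since a point with negative value would dominate $\x$. In particular, $X_E(\theta)=\{\x\in X:\varphi_{\x,\theta}\ge0\text{ on }X\}$ is nonempty and compact, and $\x(\theta)$ exists.

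\medskip\noindent
\textbf{A bound on the loss.} For $\y\in\cY$ and $\z,\z'\in X$,
\[
\norm{\y-\z'}^2-\norm{\y-\z}^2=\langle\z-\z',2\y-\z-\z'\rangle\le2(B+R)\norm{\z-\z'}.
\]
Choosing $\z'\in X_E(\theta)$ nearest to $\z$ gives
\begin{equation}\label{eq:loss}
l(\y,\theta)\le\norm{\y-\z}^2+2(B+R)\dist(\z,X_E(\theta)).
\end{equation}

\subsubsection{Proof of Lemma \ref{lem:lip}}\label{app:lip}
\begin{proof}
Let $\x\in X_E(\theta)$, so that $\x$ minimizes $\varphi_{\x,\theta}$ over $X$. Let $\x'\in X_E(\theta')$ be the minimizer of $\varphi_{\x,\theta'}$. Both functions vanish at $\x$. Applying \eqref{eq:growth} to each and adding,
\[
\lambda\norm{\x-\x'}^2
\le\varphi_{\x,\theta}(\x')-\varphi_{\x,\theta'}(\x')
\le\max_{i}\{h_i(\x')-h_i(\x)\}
\le\kappa\norm{\theta-\theta'}\norm{\x-\x'}.
\]
This proves the first claim. Now \eqref{eq:loss} at $\theta'$, with $\z=\x(\theta)$, gives $l(\y,\theta')\le l(\y,\theta)+G\norm{\theta-\theta'}$. The roles of $\theta$ and $\theta'$ are symmetric.
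\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{app:thm}
\begin{proof}
Apply \eqref{eq:loss} at $\alpha\theta+\beta\theta'$, with $\z=\alpha\x(\theta)+\beta\x(\theta')$. Either part of Assumption~\ref{as:convex} bounds the distance term and gives
\[
l(\y,\alpha\theta+\beta\theta')\le\norm{\y-\z}^2+\alpha\beta\norm{\x(\theta)-\x(\theta')}^2=\alpha\,l(\y,\theta)+\beta\,l(\y,\theta').
\]
So $l_t=l(\y_t,\cdot)$ is convex, and $F_t$ is $1$-strongly convex. By Lemma~\ref{lem:lip}, $l_t$ is $G$-Lipschitz. Hence $\theta_{t+1}$ is well defined, and $\sum_{t=1}^T l_t$ has a minimizer $\theta^*\in\Theta$.

With $r=\norm{\theta_{t+1}-\theta_t}$, inequality \eqref{eq:growth} and the Lipschitz bound give
\[
F_t(\theta^*)-\tfrac12\norm{\theta^*-\theta_{t+1}}^2
\ge F_t(\theta_{t+1})
\ge\eta_tl_t(\theta_t)+\tfrac12r^2-\eta_tGr
\ge\eta_tl_t(\theta_t)-\tfrac12\eta_t^2G^2 .
\]
Put $b_t=\Delta^2-\norm{\theta^*-\theta_t}^2\in[0,\Delta^2]$. Dividing by $\eta_t=c/\sqrt t$, we get
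\[
l_t(\theta_t)-l_t(\theta^*)
\le\frac{\sqrt t\,(b_{t+1}-b_t)}{2c}+\frac{cG^2}{2\sqrt t}
\le\frac{\sqrt t\,b_{t+1}-\sqrt{t-1}\,b_t}{2c}+cG^2\big(\sqrt t-\sqrt{t-1}\big).
\]
The right side telescopes, and $b_{T+1}\le\Delta^2$ yields \eqref{eq:general}. Since $M=GD/2$, parts (i) and (ii) follow by taking $c=D/(\sqrt2G)$ and $c=\sqrt2D/G$ and using $\Delta\le2D$.
\end{proof}

\subsection{Omitted examples}
\subsubsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Write $x_t=1+\theta_t$, $\gamma_t=D/\sqrt{2t}$ and $y_t=Rs_t$ with $|s_t|\le1$. Then $2\eta_t=\gamma_t/(R+2)$. Let $\Pi$ be the projection onto $[0,2]$. The rule \eqref{eq:update} and a comparison with $\theta=-1$ give
\[
x_{t+1}=\Pi\Big(\frac{x_t+2\eta_tRs_t}{1+2\eta_t}\Big),
\qquad
R_T\ge\sum_{t=1}^T\big(x_t^2-2Rs_tx_t\big).
\]
Take any path $a_1,\ldots,a_{T+1}$ in $[0,2]$ with $a_1=1$ and $|a_{t+1}-a_t|\le\gamma_t$, and set $s_t=(a_{t+1}-a_t)/\gamma_t$. Keep $T$ fixed and let $R\to\infty$. By induction $x_t\to a_t$, so
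\begin{equation}\label{eq:limit}
\liminf_{R\to\infty}\frac{R_T}{R+2}\ \ge\ S:=\sum_{t=1}^T\frac{2a_t(a_t-a_{t+1})}{\gamma_t}.
\end{equation}
For large $T$, let $m=\lceil2/\gamma_T\rceil=\mathcal O(\sqrt T)$. We choose the path in three stages.
\begin{enumerate}
\item In rounds $1$ and $2$, climb to $2$ in steps of $1/2\le\gamma_2$. This contributes $\mathcal O(1)$ to $S$.

\item For each even $t$ with $4\le t\le T-m$, move to $2-\gamma_t$ in round $t-1$ and return to $2$ in round $t$. If $T-m$ is odd, stay at $2$ in round $T-m$. Each pair of rounds contributes
\[
4\gamma_t/\gamma_{t-1}-2(2-\gamma_t)\ge2\gamma_t-4/t,
\]
so this stage contributes at least $(\sqrt2D-o(1))\sqrt T$.

\item In the last $m$ rounds, descend to $0$ in steps of $2/m\le\gamma_T$. This contributes at least
\[
\frac{4}{m\gamma_{T-m}}\sum_{j=1}^m\frac{2j}{m}\ \ge\ \frac4{\gamma_{T-m}}=\Big(\frac{4\sqrt2}{D}-o(1)\Big)\sqrt T .
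\]
\end{enumerate}
Altogether $S\ge\big(\sqrt2(1+4/D^2)-o(1)\big)D\sqrt T$. Since $M=(R+2)D$ and $\Delta=2$, the claim follows from \eqref{eq:limit} by choosing first $T$ and then $R$ large enough.
\end{proof}

\end{document}
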